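# Existence of minimizers for ODE-Net with two-layer ReLU networks, and the critical width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isobe and Okumura proved that the learning problem for ODE-Net with kinetic and $L^2$-regularization has a minimizer if the network is linear in its parameters. We extend their theorem to networks with 2-homogeneous hidden units, such as two-layer ReLU networks, and determine how wide the network must be. An infinitely wide two-layer ReLU network admits a minimizer for all data. For $N$ inputs in $\mathbb R^d$, width $N\min\{N,d\}$ suffices. For $d\ge5$ this bound is optimal up to an absolute constant, whatever the regularization parameters, and the critical width is asymptotic to $Nd$ when $1\ll d\ll N$. Without kinetic regularization, there are data with uniformly distributed inputs for which no finite width admits a minimizer.

**Keywords:** Deep learning, ODE-Net, ReLU network, mean-field optimal control, singular arc.

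## 1. Introduction

An ODE-Net replaces the layers of a deep residual network by the flow of a parametrized differential equation. Training then becomes an optimal control problem, and the first question is whether it has a solution.

Isobe and Okumura [12] gave a positive answer for networks $v(x,\theta)=\theta f(x)$. They noted that this excludes the two-layer ReLU network $A(Bx)_+$, and they left nonlinear networks and their mean-field versions open. This paper treats the two-layer case, where the answer depends on the width.

### 1.1 Target problems and main results

We study the following problem from [12].

**Problem 1.1 (Kinetic regularized learning problem).** Let $\lambda\ge0$ and $\epsilon,T>0$. Minimize
$$J=\int\ell\,d\mu_T+\int_0^T\Big(\frac\lambda2\int|v(x,\theta_t)|^2\,d\mu_t(x,y)+\frac\epsilon2|\theta_t|^2\Big)dt$$
over square-integrable $\theta$ and curves $\mu\in C([0,T];\mathcal P_2(\mathbb R^d\times\mathcal Y))$ that start at $\mu_0$ and solve
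$$\partial_t\mu_t+\operatorname{div}_x\big(v(x,\theta_t)\mu_t\big)=0\tag{1.1}$$
in the sense of distributions.

**Assumption 1.2.** The set $\mathcal Y\subset\mathbb R^d$ is closed and $\mu_0\in\mathcal P_2(\mathbb R^d\times\mathcal Y)$. The loss $\ell\ge0$ is lower semicontinuous, and $\int\ell\,d\mu_0<\infty$.

We write $\rho_0$ for the $x$-marginal of $\mu_0$, and call the points of $\operatorname{supp}\rho_0$ the *inputs*.

**Assumption 1.3.** The parameter is $\theta=(W,\omega_1,\dots,\omega_k)\in\mathbb R^{d\times p}\times(\mathbb R^q)^k$, and
$$v(x,\theta)=Wf(x)+\sum_{l=1}^k\psi(x,\omega_l).$$
Here $f$ is Lipschitz, $\psi$ is continuous, $\operatorname{Lip}\psi(\cdot,\omega)\le C|\omega|^2$, and $\psi(x,r\omega)=r^2\psi(x,\omega)$ for $r\ge0$.

We call $k$ the *width*. The main example is
$$\psi(x,(a,b))=a\,\sigma(b\cdot g(x)),\qquad a\in\mathbb R^d,\tag{1.2}$$
where $g$ is Lipschitz and $\sigma$ is positively 1-homogeneous, such as the ReLU or the leaky ReLU. Biases correspond to $g(x)=(x,1)$.

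Let $\mathbb S$ be the unit sphere of $\mathbb R^q$. The hidden units enter Problem 1.1 only through the measure
$$\nu=\sum_{\omega_l\ne0}|\omega_l|^2\,\delta_{\omega_l/|\omega_l|}.\tag{1.3}$$

**Problem 1.4 (Mean-field learning problem).** In Problem 1.1, replace $v(x,\theta_t)$ and $|\theta_t|^2$ by
$$v_t(x)=W_tf(x)+\int_{\mathbb S}\psi(x,\omega)\,d\nu_t(\omega)\qquad\text{and}\qquad|W_t|^2+\nu_t(\mathbb S).$$
Minimize over $W\in L^2$ and Borel families of nonnegative measures with $\int_0^T\nu_t(\mathbb S)\,dt<\infty$.

By homogeneity, this is equivalent to averaging $\psi$ over a probability measure on $\mathbb R^q$ and penalizing its second moment.

**Theorem 1.5 (Existence of a minimizer).** *Let Assumptions 1.2 and 1.3 hold. Suppose that $\lambda>0$, or $f=0$, or $\psi=0$. Then Problem 1.4 has a minimizer. Problem 1.1 has a minimizer, with the same minimum value, in each of the following cases:*

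- *(a) there are at most $N$ inputs and $k\ge Nd$;*
- *(b) there are at most $N$ inputs, $\psi$ has the form (1.2), and $k\ge N\min\{N,d\}$;*
- *(c) $k\ge\dim\operatorname{span}\{\psi(\cdot,\omega):\omega\in\mathbb R^q\}$.*

Case (c) with $\psi=0$ contains the main theorem of [12]. The alternative "$\lambda>0$, $f=0$ or $\psi=0$" cannot be dropped (Remark 4.3).

The next theorem shows that the width cannot be reduced substantially, even for
$$v(x,\theta)=A(Bx)_+=\sum_{l=1}^ka_l(b_l\cdot x)_+,\qquad|\theta|^2=\sum_{l=1}^k\big(|a_l|^2+|b_l|^2\big).\tag{1.4}$$

**Theorem 1.6 (Non-existence).** *Consider the network (1.4), with any $\lambda\ge0$ and $\epsilon,T>0$.*

*(i) Let $m\ge3$ and $s,n\ge1$ be integers with*
$$d\ge s+n+3,\qquad N\ge m(s+3)+2s+3n.$$
*For each $1\le k<msn$ there are an empirical measure $\mu_0$ with at most $N$ points and a loss $\ell=\kappa|x-y|^2$, $\kappa>0$, for which Problem 1.1 has no minimizer.*

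*(ii) Let $\lambda=0$ and $d\ge3$. Let $\rho_0$ have compact support containing a neighbourhood of the origin. There are a bounded Borel label map $y(x)$ and a loss $\ell=\kappa|x-y|^2$ for which Problem 1.1 has no minimizer at any finite width $k\ge1$.*

Fix $\lambda,\epsilon,T$. The *critical width* $k_*(N,d)$ is the least integer such that, for the network (1.4), Problem 1.1 has a minimizer for all $k\ge k_*$ and all $\ell,\mu_0$ as in Assumption 1.2 with at most $N$ inputs.

**Corollary 1.7.** *For $d\ge5$ and $N\ge24$,*
$$\tfrac1{128}N\min\{N,d\}\le k_*(N,d)\le N\min\{N,d\}.$$
*Moreover, $k_*(N,d)/(Nd)\to1$ as $d\to\infty$ and $N/d\to\infty$.*

### 1.2 Contributions of the paper

Theorem 1.5 keeps the functional of [12] unchanged. It needs no bound on the parameters, no penalty on their time derivative, and no largeness of $\epsilon$. The obstacle is that $\psi$ grows exactly as fast as the penalty. Minimizing sequences of vector fields are therefore bounded only in $L^1$ in time, and may concentrate.

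Most of the work lies in Theorem 1.6. An ODE-Net can use its neurons one after another, so a lower bound on the width of a static network says nothing about it. We construct data that force many neurons to act simultaneously.

### 1.3 Organization of the paper

Section 2 reviews earlier work, and Section 3 collects the tools. Theorem 1.5 is proved in Section 4. Theorem 1.6 and Corollary 1.7 are proved in Section 5. Section 6 states what remains open.

## 2. Background and related works

### 2.1 Existence results for ODE-Net

For nonlinear networks, minimizers are known to exist under an $H^1$-penalty [19, 9, 12], and for smooth networks under a sufficiently large $L^2$-penalty [2]. For measure-valued parameters, existence is known with a bounded parameter set [16] and with an entropic penalty [6].

The closest result is due to Isobe [11]. It gives a minimizer for $L^2$-regularized mean-field networks whose growth in the parameter is strictly subquadratic. That condition excludes (1.4), and the result does not concern finite width.

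### 2.2 Width bounds and related techniques

For static two-layer networks with weight decay, Carathéodory-type width bounds appear in [17]. The bound $\min\{N^2,Nd\}$ is due to Shenouda, Parhi, Lee and Nowak [18]. We apply this reduction at each time, following Filippov's method [10]. Jacot, Golikov, Hongler and Gabriel [13] gave a static example requiring $N^2/4$ neurons. In these static problems a minimizer exists at every width, and the question is when widening stops helping. Here existence itself is at stake.

Time rescaling was applied to ODE-Net in [9], and length functionals built from network norms are studied in [4, 7]. The trajectories in Section 5.2 are akin to the rigid curves of Bryant and Hsu [3]. The switching argument in Section 5.3 follows the analysis of a maximum of two Hamiltonians by Ekeland [8] and Kupka [15].

## 3. Preliminaries

### 3.1 Continuity equation and compactness

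A *control* is a Borel family $\alpha_t=(W_t,\nu_t)$ such that $|\alpha_t|:=|W_t|+\nu_t(\mathbb S)$ is integrable. It is *admissible* if $W\in L^2$. It *has width $k$* if $\nu_t$ is given by (1.3) with measurable $\omega_1,\dots,\omega_k$. The field of a control satisfies $|v_t(0)|+\operatorname{Lip}v_t\le C|\alpha_t|$, so it has a global flow $X_t$.

**Lemma 3.1** ([1, Lemma 8.1.6 and Proposition 8.1.8]). *For such a field, the only solution of (1.1) in $C([0,T];\mathcal P_2)$ starting at $\mu_0$ is $\mu_t=(X_t\times\mathrm{Id})_\#\mu_0$.*

We may thus regard $J$ as a function of the control.

**Lemma 3.2.** *Let $|\alpha^j_t|\le M$ for all $j$ and a.e. $t$. Along a subsequence, $W^j\to W$ and $\nu^j_t\,dt\to\nu_t\,dt$ weakly-$*$, where $\alpha=(W,\nu)$ is a bounded control. Whenever this convergence holds, $X^j_t(x)\to X_t(x)$ for all $t,x$, and $\dot X^j\rightharpoonup\dot X$ in $L^2(0,T;L^2(\rho_0))$.*

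*Proof.* The first assertion follows from weak-$*$ compactness and disintegration, since the time marginal of the limit measure is at most $M\,dt$. Next,
$$|X^j_t(x)-X_t(x)|\le CM\int_0^t|X^j_r(x)-X_r(x)|\,dr+\Big|\int_0^t(v^j_r-v_r)(X_r(x))\,dr\Big|.$$
The last term is bounded and tends to zero for each $t$, so Grönwall's inequality gives pointwise convergence. The bound $|X^j_t(x)|+|\dot X^j_t(x)|\le C(1+|x|)$ then gives the weak convergence of the derivatives. ∎

### 3.2 Carathéodory's lemma and the maximum principle

**Lemma 3.3.** *Let $\Psi$ be a continuous, positively 2-homogeneous map from $\mathbb R^q$ to a vector space of dimension $K$. For each finite measure $\nu\ge0$ on $\mathbb S$ there are $\omega_1,\dots,\omega_K$ with $\sum\Psi(\omega_l)=\int\Psi\,d\nu$ and $\sum|\omega_l|^2\le\nu(\mathbb S)$.*

*Proof.* The convex hull of $\Psi(\mathbb S)$ is compact, so we may assume that $\nu=\sum m_l\delta_{\omega_l}$ is a finite sum. If there are more than $K$ atoms, there is a nontrivial relation $\sum c_l\Psi(\omega_l)=0$ with $\sum c_l\ge0$. Replace $m_l$ by $m_l-rc_l$, taking the largest $r$ that keeps all weights nonnegative. This removes an atom and does not increase the mass. Repeat, and finally replace $\omega_l$ by $\sqrt{m_l}\,\omega_l$. ∎

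**Lemma 3.4** (Pontryagin's principle, [5, Section 22.1]). *Let $\Omega$ be compact, let $V(z,\omega)$, $L(z,\omega)$ and their $z$-derivatives be continuous, and let $F\in C^1$. Suppose that a measurable $\omega:[0,T]\to\Omega$ minimizes $F(z(T))+\int_0^TL\,dt$ subject to $\dot z=V$, with $z(0)$ fixed. Put $\mathcal H=p\cdot V-L$, and let $p$ solve $\dot p=-\partial_z\mathcal H$ with $p(T)=-\nabla F(z(T))$. Then $\omega(t)$ maximizes $\mathcal H(z(t),p(t),\cdot)$ over $\Omega$ for a.e. $t$.*

## 4. Time Changes and the Existence Theorem

### 4.1 A functional invariant under time changes

For a control $\alpha$, set $\mathcal E_t=\big(\lambda\|\dot X_t\|_{L^2(\rho_0)}^2+\epsilon|W_t|^2\big)^{1/2}$ and
$$I(\alpha)=\int\ell\,d\mu_T+\frac1{2T}\Big(\int_0^T\mathcal E_t\,dt\Big)^2+\frac\epsilon2\int_0^T\nu_t(\mathbb S)\,dt.$$
The Cauchy–Schwarz inequality gives $I\le J$. When $I$ is finite, equality holds exactly if $\mathcal E$ is a.e. constant.

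**Lemma 4.1.** *Let $r\ge0$ satisfy $\int_0^Tr_t\,dt=T$, and suppose that $\alpha_t=0$ a.e. on $\{r=0\}$. Put $R(t)=\int_0^tr$. There is a control $\alpha'$ with $r_t\alpha'_{R(t)}=\alpha_t$ a.e., and it satisfies $I(\alpha')=I(\alpha)$. If $\alpha$ has width $k$, so does $\alpha'$.*

*Proof.* Let $Q(t')=\min\{t:R(t)=t'\}$. The map $R$ pushes $r_t\,dt$ forward to Lebesgue measure, and $Q(R(t))=t$ for $r_t\,dt$-a.e. $t$. Hence $\alpha'_{t'}=\alpha_{Q(t')}/r_{Q(t')}$ is defined a.e., is integrable, and satisfies the stated relation. The construction preserves the width.

A change of variables and uniqueness for the ODE give $X'_{R(t)}=X_t$. Both integrands in $I$ are 1-homogeneous in the control, so $I$ is unchanged. ∎

**Lemma 4.2.** *Under the hypotheses of Theorem 1.5, for every control $\alpha$ there is an admissible control $\alpha'$ with $J(\alpha')\le I(\alpha)$. If $\alpha$ has width $k$, so does $\alpha'$. Consequently, every minimizer of Problem 1.1 minimizes $I$ among controls of width $k$ and has constant $\mathcal E$.*

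*Proof.* If $\lambda=0$ and $f=0$, set $W=0$. Otherwise $\lambda>0$ or $\psi=0$. In both cases, at a.e. time with $\mathcal E_t=0$ the field $v_t$ vanishes on $X_t(\operatorname{supp}\rho_0)$. Setting $\alpha_t=0$ at these times preserves $\mu$ and does not increase $I$.

If the resulting control is zero, we are done. If not, apply Lemma 4.1 with $r$ proportional to $\mathcal E$. The new control has constant $\mathcal E$, so it is admissible and satisfies $J=I$. ∎

### 4.2 Existence theorem

*Proof of Theorem 1.5.* Take a minimizing sequence $\alpha^j$ for $I$. Since $\inf I\le\int\ell\,d\mu_0<\infty$, the integrals $\int|\alpha^j_t|\,dt$ are bounded. By Lemma 4.1 with $r$ proportional to $|\alpha^j|$, we may assume that $|\alpha^j_t|\le M$.

Let $\alpha$ be a limit given by Lemma 3.2. The loss is lower semicontinuous along the subsequence by Fatou's lemma. The integral $\int\mathcal E_t\,dt$ is a convex continuous function of $(\dot X,W)\in L^2$, so it is weakly lower semicontinuous. The last term of $I$ converges. Hence $\alpha$ minimizes $I$. Lemma 4.2 gives an admissible $\alpha^*$ with
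$$J(\alpha^*)\le\min I\le\inf J,$$
so $\alpha^*=(W,\nu)$ solves Problem 1.4.

In cases (a) and (b), let $z_i(t)$ be the trajectories of the inputs under $\alpha^*$. In case (c), let $z_i$ be finitely many fixed points at which the values of an element of the span determine that element. Put $\Psi_t(\omega)=(\psi(z_i(t),\omega))_i$. We claim that for each $t$ there are $\omega_1,\dots,\omega_k$ with
$$\sum_l\Psi_t(\omega_l)=\int\Psi_t\,d\nu_t,\qquad\sum_l|\omega_l|^2\le\nu_t(\mathbb S).\tag{4.1}$$

In cases (a) and (c) this is Lemma 3.3. In case (b), start from any finite representation (4.1). Let $F\subset\mathbb R^d$ be the span of the at most $N$ components of $\int\Psi_t\,d\nu_t$. Projecting each $a_l$ orthogonally onto $F$ preserves (4.1). Now apply Lemma 3.3 with $a$ restricted to $F$. The target space has dimension at most $N\min\{N,d\}$, which proves the claim.

The solutions $(t,\omega_1,\dots,\omega_k)$ of (4.1) form a Borel set with nonempty sections. Such a set has a Lebesgue measurable selection [14, Theorem 18.1]. Together with $W$, this selection is an $L^2$ parameter that generates the same curve $\mu$ at no greater cost. Every competitor in Problem 1.1 is a competitor in Problem 1.4, so this parameter is a minimizer. ∎

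**Remark 4.3 (The kinetic term is needed).** For linear networks, existence does not require the kinetic term [12]. It does when both parts of the network are present.

Take $d=1$, $v=W+\sum a_l(b_lx)_+$, $\lambda=0$, $\epsilon=T=1$, $\mu_0=\delta_{(0,4)}$ and $\ell=\frac12|x-y|^2$. Put $\gamma=\|W\|_{L^2}$, $u_t=\frac12\nu_t(\mathbb S)$ and $U=\int_0^1u$. Then
$$X_1(0)\le\int_0^1|W_t|\exp\Big(\int_t^1u\Big)dt\le\gamma\exp U,$$
and the second inequality is strict if $\gamma U>0$. The bound is approached by taking $W\equiv\gamma$ and concentrating one unit near $t=1$.

Thus $J\ge F(\gamma,U):=\frac12(4-\gamma\exp U)_+^2+\frac12\gamma^2+U$. On both axes $F\ge4>F(1,\log4)$. So every minimum point of $F$ has $\gamma U>0$, and then $\partial_UF=0$ gives $\gamma\exp U<4$. It follows that $\inf J=\min F$ is not attained, at any finite or infinite width.

## 5. Non-existence below the Critical Width

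In this section $v$ is the network (1.4). It suffices to prove Theorem 1.6 for one triple $(\lambda,\epsilon,T)$ with $\lambda=0$ and for one with $\lambda>0$. Indeed, replacing $\theta_t$ by $\sqrt r\,\theta_{rt}$ changes the horizon to $T/r$, multiplies the kinetic term by $r$, and preserves the other terms. Dilating inputs and labels by $r$ multiplies the loss and the kinetic term by $r^2$ and preserves the $L^2$-penalty. Finally, $J$ may be multiplied by a constant.

### 5.1 Frames, obstacles and probes

Let $E\subset\mathbb R^d$ be a subspace of dimension $D\ge3$, and let $e\in E$ be a unit vector. Let $\mathcal B\subset\{\beta\in E:\beta\cdot e=1\}$ be bounded and at most countable, and let $\mathcal C$ be the closed convex cone it generates. The elements of $\mathcal B$ are the neurons that we shall force a minimizer to use.

A *frame* is a linearly independent tuple $Z=(z_1,\dots,z_D)$ in $\mathbb R^d$ whose dual basis $(z_i^*)$ in $\operatorname{span}Z$ satisfies
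$$z_i^*\cdot z_j^*<0\ \ (i\ne j),\qquad z_i^*\cdot e>0,\qquad\inf_{\beta\in\mathcal B}\beta\cdot z_i>0.$$
These conditions are open and invariant under dilation.

Frames exist in $E$. Let $\xi_1,\dots,\xi_D$ be the unit vertices of a centred regular simplex in $E\cap e^\perp$, and for small $\delta>0$ take
$$z_i=e+\delta\xi_i,\qquad z_i^*=\frac1D\Big(e+\frac{D-1}\delta\xi_i\Big).\tag{5.1}$$

For a frame $Z$, put
$$G_Z(b)=\sum_i(b\cdot z_i)_+z_i^*,\qquad\mathcal C_Z=\operatorname{cone}(z_1^*,\dots,z_D^*).$$
Every nonzero $b\in\mathcal C_Z$ has $b\cdot e>0$. If $Z$ lies in $E$, then $\mathcal B\subset\mathcal C_Z$.

**Lemma 5.1.** *For a frame $Z$ and $a,b\in\mathbb R^d$, we have $G_Z(b)\cdot(b-G_Z(b))\ge0$ and*
$$a\cdot G_Z(b)\le\tfrac12(|a|^2+|b|^2).$$
*Equality holds in the last inequality exactly when $a=b\in\mathcal C_Z$.*

*Proof.* Write $G=G_Z(b)$. The projection of $b$ onto $\operatorname{span}Z$ is $\sum(b\cdot z_j)z_j^*$. Hence
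$$G\cdot(b-G)=-\sum_{i\ne j}(b\cdot z_i)_+(-b\cdot z_j)_+\,z_i^*\cdot z_j^*\ge0.$$
Also $G=b$ exactly when $b\in\mathcal C_Z$. The lemma now follows from the identity
$$\tfrac12(|a|^2+|b|^2)-a\cdot G=\tfrac12|a-G|^2+\tfrac12|b-G|^2+G\cdot(b-G).\tag{5.2}$$
∎

An *obstacle* is a point $x\in E$ with $\beta\cdot x\le0$ for all $\beta\in\mathcal B$. A family of obstacles is *complete* if $\mathcal C$ is the set of $b\in E$ with $b\cdot x\le0$ for every member $x$. A countable complete family exists by the bipolar theorem.

A finite set $S\subset\mathcal B$ is a *face* if some $h_S\in E$ satisfies $h_S\cdot\beta=0$ on $S$ and $\inf_{\mathcal B\setminus S}h_S\cdot\beta>0$. In that case $h_S\ge0$ on $\mathcal C$, and $\mathcal C\cap h_S^\perp=\operatorname{cone}S$.

A *probe* for $S$ is a point $x\in E$ with $\beta\cdot x=1$ on $S$ and $\sup_{\mathcal B\setminus S}\beta\cdot x<0$. For example, $e-Lh_S$ is a probe for large $L$.

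**The finite configuration.** Let $E=\mathbb Re\oplus\mathbb R^2\oplus\mathbb R^{s-1}\oplus\mathbb R^{n-1}$ be an orthogonal sum. In its last three factors choose, all centred at the origin:

- a regular polygon $(\gamma_c)_{c\le m}$ with $|\gamma_c|=\frac12$;
- a regular simplex $(r_i)_{i\le s}$ with $|r_i|\le\frac12$;
- a regular simplex $(q_j)_{j\le n}$ with $|q_j|^2=2(n-1)$, so that $q_j\cdot q_{j'}=-2$ for $j\ne j'$.

Let $\mathcal B$ consist of the $msn$ points
$$\beta_{cij}=e+\gamma_c+r_i+q_j.$$
They have equal norms and are the vertices of a product of three polytopes. We use three kinds of faces:

- the $ms$ *rows* $\{\beta_{cij}\}_j$;
- the $n$ *slices* $\{\beta_{cij}\}_{c,i}$;
- the $2m-1$ *links*, namely $\{\beta_{ci1}\}_i$ for $c\le m$ and $\{\beta_{c,1,1},\beta_{c+1,1,1}\}$ for $c<m$.

The vectors in a row or link are linearly independent, and their pairwise inner products have a common value. This value is negative in a row and positive in a link.

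For the $j$th slice we use the probe
$$x_j=\frac1{n^2}e+\frac{n+1}{2n^2}q_j,\qquad\text{so that}\quad\sum_jx_j=\frac en.\tag{5.3}$$
The facets of the polytope give a complete family of at most $m+s+n$ obstacles. Let $P$ consist of these obstacles, the frame (5.1), and one probe for each row, slice and link. Then
$$\#P\le m(s+3)+2s+3n\le N.$$

### 5.2 The case $\lambda=0$

Let $T=1$ and $\ell=\frac12|x-y|^2$. Given summable weights $\tau_\beta>0$, let $\bar X_t$ be the flow of
$$\bar v(x)=\sum_{\beta\in\mathcal B}\tau_\beta\,\beta(\beta\cdot x)_+,\qquad\text{and put}\quad\Lambda=\sum_\beta\tau_\beta|\beta|^2.$$
We first choose labels for which this flow is optimal.

**Proposition 5.2.** *Suppose that $\operatorname{supp}\rho_0\subset E$ is compact and contains the points of a frame. There is $\Lambda_0>0$ with the following property. If $\Lambda\le\Lambda_0$, there are $\epsilon>0$ and a bounded Borel label map such that every minimizer, of any width $k\ge1$, satisfies:*

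1. *$X_1=\bar X_1$ on $\operatorname{supp}\rho_0$;*
2. *for a.e. $t$, $a_l=b_l\in E$, and $b_l\cdot e>0$ unless $b_l=0$;*
3. *$\int_0^1\sum_l|b_l|^2dt=\Lambda$.*

*Proof.* Let $(z_i)$ be the given frame. Choose $r>0$ so that $\mathcal U=\prod_i\bar B(z_i,2r)$ consists of frames. Let $\pi$ be the product of the normalized restrictions of $\rho_0$ to the balls $B(z_i,r)$.

We have $|v(x,\theta)|\le\frac12|\theta|^2|x|$ and $|\bar v(x)|\le\Lambda|x|$. So we can choose $\Lambda_0$ such that $\bar X_t$, and every flow with $\frac12\|\theta\|_{L^2}^2\le2\Lambda_0$, moves the points of these balls by at most $r$.

Let $\phi(Z)=\frac12\log\det(Z^\top Z)$, so that $\nabla_{z_i}\phi=z_i^*$. Put $\Phi(X)=\int\phi(XZ)\,d\pi(Z)$, where $X$ acts on each point of $Z$. For $\frac12\|\theta\|_{L^2}^2\le2\Lambda_0$, Lemma 5.1 gives
$$\begin{aligned}\mathcal D(\theta)&:=\tfrac12\|\theta\|_{L^2}^2-\Phi(X_1)+\Phi(\mathrm{Id})\\&=\int\!\!\int_0^1\sum_l\Big(\tfrac12|a_l|^2+\tfrac12|b_l|^2-a_l\cdot G_{X_tZ}(b_l)\Big)dt\,d\pi\ \ge\ 0.\end{aligned}$$
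The frames $\bar X_tZ$ lie in $E$, so the same computation gives $\Phi(\bar X_1)-\Phi(\mathrm{Id})=\Lambda$.

The marginals of $\pi$ have bounded densities with respect to $\rho_0$. Taylor's formula on the convex set $\mathcal U$ therefore gives a bounded Borel map $\Gamma$ such that, in $L^2(\rho_0)$,
$$\Phi(X_1)\ge\Phi(\bar X_1)+\langle\Gamma,X_1-\bar X_1\rangle-C\|X_1-\bar X_1\|^2.$$
Choose $\epsilon$ with $C\epsilon\le\frac14$ and $\frac\epsilon2\|\Gamma\|^2\le\Lambda_0$, and take the labels $y=\bar X_1+\epsilon\Gamma$. With $\bar J=\epsilon\Lambda+\frac{\epsilon^2}2\|\Gamma\|^2$, expanding the square in the loss yields
$$J(\theta)\ge\bar J+\tfrac14\|X_1-\bar X_1\|^2+\epsilon\mathcal D(\theta).\tag{5.4}$$

Next, $\inf J\le\bar J$ already at width one. Put $U=\sum\tau_\beta$ and divide $[0,1)$ into intervals of lengths $\tau_\beta/U$. On the interval of $\beta$ use $a=b=\sqrt U\beta$. Extend this parameter periodically and replace $t$ by $jt$, with $j\in\mathbb N$. The penalty stays equal to $\epsilon\Lambda$, and the flows converge to $\bar X$ as $j\to\infty$ by Lemma 3.2.

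A minimizer thus has $\frac12\|\theta\|_{L^2}^2\le\bar J/\epsilon\le2\Lambda_0$. So (5.4) applies and forces $X_1=\bar X_1$ on $\operatorname{supp}\rho_0$ and $\mathcal D(\theta)=0$. In particular $\frac12\|\theta\|_{L^2}^2=\Lambda$. By Lemma 5.1, for some frame $Z$ in $E$ we have $a_l=b_l\in\mathcal C_{X_tZ}$ for a.e. $t$.

The matrix $Z_t=X_tZ$ then solves $\dot Z_t=Z_tM_t$ for some integrable $M_t$. Its range is therefore constant and equal to $E$. This proves 1–3. ∎

The next lemma shows that a single probe can synchronize many neurons.

**Lemma 5.3.** *Let $\beta_1,\dots,\beta_M$ be linearly independent, with $|\beta_j|^2=g_0$ and $\beta_j\cdot\beta_{j'}=g_1\ne0$ for $j\ne j'$. If $M=1$, set $g_1=-1$. Put $\bar g=g_0+(M-1)g_1$. Suppose that*
$$\dot x=\sum_ju_j(t)\,\beta_j(\beta_j\cdot x)$$
*with integrable $u_j\ge0$. Suppose also that the functions $w_j=\beta_j\cdot x$ are positive, with $w_j(0)=1$ and $w_j(1)=\exp(\bar g\tau)$. Then*
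$$g_1\Big(M\tau-\sum_j\int_0^1u_j\,dt\Big)\ge0,$$
*and equality implies $u_1=\dots=u_M$ a.e.*

*Proof.* Linear independence gives $g_0>g_1$ and $\bar g>0$. Put $Q=\sum u_jw_j$ and $\Sigma=\sum w_j$. Then
$$\dot w_j=(g_0-g_1)u_jw_j+g_1Q,\qquad\dot\Sigma=\bar gQ.\tag{5.5}$$
The second equation gives $\int_0^1Q/\Sigma\,dt=\tau$. Divide the first by $w_j$, sum over $j$ and integrate. The result is
$$(g_0-g_1)\Big(M\tau-\sum_j\int_0^1u_j\,dt\Big)=g_1\int_0^1Q\Big(\sum_j\frac1{w_j}-\frac{M^2}\Sigma\Big)dt.$$
The last integrand is nonnegative by the arithmetic–harmonic mean inequality.

If the integral vanishes, then at a.e. time either all $u_j$ vanish or all $w_j$ agree. In both cases $(w_j-w_{j'})^2$ has zero derivative. So the $w_j$ agree at all times, and (5.5) shows that the $u_j$ agree a.e. ∎

*Proof of Theorem 1.6(i) for $\lambda=0$.* Let $\rho_0$ be uniform on $P$, and give every $\beta$ the same weight $\tau$. Take $\tau$ so small that $\Lambda\le\Lambda_0$ and the following holds. Along $\bar X$, and along every flow with $\frac12\|\theta\|_{L^2}^2\le\Lambda$, the numbers $\beta\cdot X_t(x)$ keep their signs for all probes $x\in P$ and all $\beta\in\mathcal B$, and
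$$\beta\cdot\sum_jX_t(x_j)>0\qquad(\beta\in\mathcal B).\tag{5.6}$$
The last requirement can be met by (5.3). Take the labels of Proposition 5.2 and suppose that a minimizer of width $k$ exists. Call a neuron $b_l$ *active* at $x$ if $b_l\cdot x>0$. Statements about neurons below hold for a.e. $t$.

*Step 1: all neurons lie in $\mathcal C$.* For an obstacle $x\in P$ we have $X_1(x)=\bar X_1(x)=x$, while
$$\frac d{dt}\,e\cdot X_t(x)=\sum_l(e\cdot b_l)\,(b_l\cdot X_t(x))_+.$$
All terms are nonnegative, so they vanish. Hence $X_t(x)=x$ and $b_l\cdot x\le0$. Completeness gives $b_l\in\mathcal C$.

*Step 2: if $x\in P$ is the probe for $S$, every neuron active at $X_t(x)$ lies in $\operatorname{cone}S$.* The function $h_S\cdot\bar X_t(x)$ is constant, so $h_S\cdot X_1(x)=h_S\cdot x$. By Step 1, $h_S\cdot b_l\ge0$. The argument of Step 1, with $h_S$ in place of $e$, shows that $h_S\cdot b_l=0$ for every active neuron.

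*Step 3: all neurons lie on the rays $\mathbb R_+\beta$.* Define
$$u_\beta(t)=|\beta|^{-2}\sum_{l:\ b_l(t)\in\mathbb R_+\beta}|b_l(t)|^2.$$
By (5.6), each nonzero neuron is active at some $X_t(x_j)$, so it lies in the cone of a slice. The cones of a slice and of a row meet in a single ray $\mathbb R_+\beta$. Hence the probe of a row $S$ moves according to
$$\dot x=\sum_{\beta\in S}u_\beta\,\beta(\beta\cdot x).$$
Its endpoint is that of the reference flow, along which $\beta\cdot\bar X_t(x)=\exp(\bar g\tau t)$ for $\beta\in S$. Since $g_1<0$ in a row, Lemma 5.3 gives $\sum_{\beta\in S}\int u_\beta\ge\sum_{\beta\in S}\tau_\beta$. Summing over the rows, we obtain
$$\Lambda=\int_0^1\sum_l|b_l|^2dt\ \ge\ \sum_\beta|\beta|^2\int_0^1u_\beta\,dt\ \ge\ \Lambda.$$
Equality holds throughout. So every neuron lies on one of the rays, the functions $u_\beta$ agree within each row, and $\int_0^1u_\beta\,dt=\tau_\beta$ for every $\beta$.

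*Step 4: synchronization.* By Steps 2 and 3, Lemma 5.3 applies to the probe of each link, and we are in its equality case. So the $u_\beta$ also agree within each link. Rows and links connect all of $\mathcal B$, so all $u_\beta$ equal one function with integral $\tau>0$. Wherever that function is positive, all $msn$ rays are occupied. Therefore $k\ge msn$. ∎

*Proof of Theorem 1.6(ii).* Take $E=\mathbb R^d$. Using a plane orthogonal to $e$, put
$$\beta_c=e+\tfrac12\big(\cos\tfrac1c,\ \sin\tfrac1c\big),\qquad c=1,2,\dots$$
Singletons and consecutive pairs are faces. Divide the indices into consecutive blocks of sizes $1,2,3,\dots$ Let the rows be the singletons, and let the links be the consecutive pairs inside a block.

Choose the weights constant on each block, and so small that $\Lambda\le\Lambda_0$ and the finitely many probes of each block keep their signs along $\bar X$. This is possible because, while a probe keeps its signs, it is moved only by the neurons of its own face.

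A dilated frame lies in $\operatorname{supp}\rho_0$, so Proposition 5.2 applies. For a minimizer, $X_1=\bar X_1$ near the origin, and hence everywhere by positive homogeneity. Thus Steps 1 and 2 hold for a countable complete family of obstacles and for all the probes.

Steps 3 and 4 hold as well. Slices are unnecessary because each row is a single vector. The $w_j$ in Lemma 5.3 are nondecreasing, hence positive, because all inner products in $\mathcal B$ are positive. So the $u_\beta$ agree within each block, and $k$ is at least the size of every block. This is impossible. ∎

### 5.3 The case $\lambda>0$

The kinetic term changes when neurons take turns, so a different argument is needed. We tie up $k-1$ units with the points of $P$ and make the last unit serve two competing tasks.

Consider $N'$ equally weighted inputs, written as one vector $\bar z\in(\mathbb R^d)^{N'}$. Let $V(z,\theta)=(v(z_i,\theta))_i$. Take $\lambda=1$, $\epsilon=1/N'$, $\ell=|x-y|^2$, and labels $y=\bar z+\frac12\bar p$ for some $\bar p$. Then
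$$N'J=|z(T)-y|^2+\frac12\int_0^T\big(|\dot z|^2+|\theta_t|^2\big)dt,\qquad\dot z=V(z,\theta_t),\quad z(0)=\bar z.$$
Put
$$\mathcal H(z,p,\theta)=p\cdot V(z,\theta)-\tfrac12|V(z,\theta)|^2-\tfrac12|\theta|^2.$$
Since $\mathcal H\le\frac12|p|^2-\frac12|\theta|^2$, the set of maximizers of $\mathcal H(z,p,\cdot)$ is nonempty, compact and upper semicontinuous in $(z,p)$.

**Lemma 5.4.** *Let $\mathcal O$ be an open set containing all maximizers of $\mathcal H(\bar z,\bar p,\cdot)$. If $T$ is small enough, every minimizer satisfies $\theta_t\in\mathcal O$ for a.e. $t$.*

*Proof.* By Lemma 4.2, $|\dot z|$ equals a constant $c$, and $\theta$ minimizes
$$N'I=|z(T)-y|^2+\frac1{2T}\Big(\int_0^T|\dot z|\,dt\Big)^2+\frac12\|\theta\|_{L^2}^2.$$
Comparison with $\theta=0$ gives $c^2T+\|\theta\|_{L^2}^2\le2|\bar p|cT$. Hence $c\le2|\bar p|$ and $\|\theta\|_{L^2}^2\le|\bar p|^2T$. The constants below are independent of $T\le1$.

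Let $t$ be a Lebesgue point of $V(z(t),\theta_t)$ and of $|\theta_t|^2$. Let $\vartheta$ maximize $\mathcal H(\bar z,\bar p,\cdot)$, and put $V'=V(z(t),\vartheta)$. Replace $\theta$ by $\vartheta$ on $[t,t+\delta]$.

The state at time $t+\delta$ changes by $\delta(V'-\dot z(t))+o(\delta)$. By Grönwall's inequality, the velocity on $[t+\delta,T]$ changes by $O(T\delta)$ in $L^1$. Also $2(y-z(T))=\bar p+O(T)$. Dividing the change of $N'I$ by $\delta$ and letting $\delta\to0$ gives
$$0\le-\bar p\cdot(V'-\dot z(t))+c(|V'|-c)+\tfrac12(|\vartheta|^2-|\theta_t|^2)+CT.$$
Since $c(|V'|-c)\le\frac12(|V'|^2-c^2)$, it follows that
$$\mathcal H(z(t),\bar p,\theta_t)\ge\mathcal H(z(t),\bar p,\vartheta)-CT.$$
In particular $|\theta_t|\le C$. As $|z(t)-\bar z|\le CT$, continuity and compactness finish the proof. ∎

**The data.** Use the finite configuration and the frame $Z$ of (5.1). Since $d\ge\dim E+2$, there are orthonormal vectors $e',e''\perp E$. Put
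$$\beta_\pm=\frac{-e+e'\pm2e''}{\sqrt6},\qquad\xi=\beta_++\beta_-.$$
Then $|\beta_\pm|=1$, $\beta_+\cdot\beta_-=-\frac13$ and $\beta_\pm\cdot\xi=\frac23$. Also $b\cdot\beta_\pm<0$ for every nonzero $b\in\mathcal C_Z$.

The *main points* are the points of $Z$, together with the obstacles, row probes and slice probes translated by $-Le'$. Choose $L$ so large that $\beta_\pm\cdot x<0$ at every main point. The translation does not affect $b\cdot x$ for $b\in E$. Add three *extra points*
$$\bar z_+=\beta_+,\qquad\bar z_-=\beta_-,\qquad\bar z_0=\eta\xi.$$
We have omitted $2m-1\ge3$ link probes, so $N'\le N$.

Fix $\mathcal B'\subset\mathcal B$ with $k-1$ elements. Define $\bar p=p^*+\bar w$ as follows:

- $p^*$ equals $z_i^*$ at the frame point $z_i$ and vanishes at the other main points, while $p^*_\pm=\beta_\pm$ and $p^*_0=\xi$;
- $\bar w$ equals $\sum_{\beta\in\mathcal B'}\beta(\beta\cdot x)_+$ at each main point $x$, while $\bar w_\pm=\tau\beta_\pm$ and $\bar w_0=0$.

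We shall choose $\tau$, then $\eta$, then $T$ positive and small.

**Lemma 5.5.** *Let $\eta=0$ and let $\tau>0$ be small. Every maximizer of $\mathcal H(\bar z,\bar p,\cdot)$ has $k-1$ units with $b_l\cdot\beta_+<0$ and $b_l\cdot\beta_-<0$. Its remaining unit is one of $\omega_\pm:=\sqrt\tau(\beta_\pm,\beta_\pm)$.*

*Proof.* Put
$$G(b)=G_Z(b)+\sum_\pm\beta_\pm(\beta_\pm\cdot b)_+,\qquad\Delta(a,b)=\tfrac12(|a|^2+|b|^2)-a\cdot G(b).$$
Each of the three summands $G'$ of $G$ satisfies $G'\cdot(b-G')\ge0$, and any two nonzero summands have negative inner product. By (5.2), $\Delta\ge0$, with equality exactly when
$$a=b\in\mathcal C_Z\cup\mathbb R_+\beta_+\cup\mathbb R_+\beta_-.$$
For $\eta=0$ we have $\mathcal H(\bar z,\bar p,\theta)=\frac12|\bar w|^2-\mathcal Q(\theta)$, where
$$\mathcal Q(\theta)=\tfrac12|V(\bar z,\theta)-\bar w|^2+\sum_l\Delta(a_l,b_l).$$

First let $\tau=0$. The units $(\beta,\beta)$ with $\beta\in\mathcal B'$ give $\mathcal Q=0$, so every maximizer has $\mathcal Q=0$. Since $V_\pm=0$, all its units satisfy $a_l=b_l\in\mathcal C_Z$.

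At the obstacles, $e\cdot v=0$ gives $b_l\in\mathcal C$. At the probe of $S$, $h_S\cdot v=0$ shows that the active neurons lie in $\operatorname{cone}S$. By (5.3), every neuron lies in the cone of a slice. So, with $u_\beta$ defined as in Step 3 above, the equation $V=\bar w$ at the probe of a row $S$ reads
$$\sum_{\beta\in S}u_\beta\,\beta=\sum_{\beta\in S\cap\mathcal B'}\beta.$$
By linear independence, every ray of $\mathcal B'$ is occupied. Hence $k-1$ units satisfy $b_l\cdot\beta_\pm<0$ for both signs. This is an open condition, so it holds for all maximizers when $\tau>0$ is small.

Let $(a,b)$ be the remaining unit, so that $V_\pm=a(b\cdot\beta_\pm)_+$. The units of $\mathcal B'$ together with $\omega_+$ give $\mathcal Q=\tau^2/2$. So a maximizer has $\mathcal Q\le\tau^2/2$.

For one sign, say $+$, it follows that $|V_+-\tau\beta_+|\le\tau/\sqrt2$. Then $|V_+|\ge\tau/4$, so $b\cdot\beta_+>0$ and $|a|^2+|b|^2\ge\tau/2$. The unit vector in the direction of $(a,b)$ therefore has $\Delta\le\tau$.

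On the compact set $\{|a|^2+|b|^2=1,\ b\cdot\beta_+\ge0\}$, the only zero of $\Delta$ is $(\beta_+,\beta_+)/\sqrt2$. For small $\tau$ we conclude that $b\cdot\beta_-<0$, so $V_-=0$. This alone contributes $\tau^2/2$ to $\mathcal Q$. Hence $\Delta(a,b)=0$ and $V_+=\tau\beta_+$, which means $(a,b)=\omega_+$. ∎

*Proof of Theorem 1.6(i) for $\lambda>0$.* Fix $\tau$ as in Lemma 5.5, and suppose that a minimizer exists.

*Step 1: reduction to three points.* Choose disjoint closed balls $\Omega_\pm$ of equal radius centred at $\omega_\pm$. Take them so small that, for $(a,b)\in\Omega_\pm$, the vector $b$ is positive on $\beta_\pm$ and $\xi$, and negative on $\beta_\mp$ and the main points.

Apply Lemma 5.5, upper semicontinuity and Lemma 5.4, with $\eta>0$ small and then $T$ small. The minimizer is bounded uniformly in $T$. After a measurable relabelling, its last unit lies in $\Omega_+\cup\Omega_-$, and its other units satisfy $b_l\cdot\beta_\pm\le-c$ with $c>0$ independent of $T$.

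For small $T$, the first $k-1$ units are therefore never active at the extra points, and the last unit is never active at the main points. This stays true if the last unit is replaced by any measurable function with values in $\Omega_+\cup\Omega_-$. So the last unit is an optimal control for the three extra points alone. For $(a,b)\in\Omega_\pm$, their dynamics is
$$\dot z_\pm=a(b\cdot z_\pm),\qquad\dot z_\mp=0,\qquad\dot z_0=a(b\cdot z_0).$$
From now on $\zeta=(z,p)$ and $\bar\zeta=(\bar z,\bar p)$ refer only to these three points.

*Step 2: the two Hamiltonians.* Put
$$H_\pm(\zeta)=\max_{(a,b)\in\Omega_\pm}\Big\{\sum_{i\in\{\pm,0\}}\Big[(p_i\cdot a)(b\cdot z_i)-\tfrac12|a|^2(b\cdot z_i)^2\Big]-\tfrac12|a|^2-\tfrac12|b|^2\Big\}.$$
At $\bar\zeta$ with $\eta=0$, and with $r=b\cdot\beta_\pm$, the expression in braces equals
$$\tfrac12\tau^2-\tfrac12|a-r\beta_\pm|^2-\tfrac12|b-r\beta_\pm|^2-\tfrac12|ra-\tau\beta_\pm|^2.$$
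Its only maximizer in $\Omega_\pm$ is $\omega_\pm$, where the Hessian is negative definite. So for nearby $\zeta$ the maximizer $(a_\pm,b_\pm)(\zeta)$ is unique and smooth, and $H_\pm$ is smooth.

Write $\vec H=\partial_pH\cdot\partial_z-\partial_zH\cdot\partial_p$. Lemma 3.4 gives a curve $\zeta(t)=\bar\zeta+O(T)$ and a measurable sign $\varsigma(t)$ such that, a.e.,
$$\dot\zeta=\vec H_\varsigma(\zeta),\qquad\varsigma\,\varphi(\zeta)\ge0,\qquad\text{where }\varphi=H_+-H_-.$$
The terminal condition is
$$p(T)=\bar p-2(z(T)-\bar z).\tag{5.7}$$
Put $\chi=\vec H_-H_+$. Then $\vec H_+\varphi=\vec H_-\varphi=\chi$. Along the curve we thus have $\dot\varphi=\chi$ and, a.e., $\ddot\varphi=\vec H_\varsigma\chi$.

*Step 3: there is at most one switch.* Let $M_\pm=a_\pm b_\pm^\top$. For $i\in\{\pm,0\}$,
$$\partial_{p_i}H_\pm=M_\pm z_i,\qquad\partial_{z_i}H_\pm=M_\pm^\top(p_i-M_\pm z_i).\tag{5.8}$$
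Let $M_\pm^0$ be the value of $M_\pm$ at $z_0=0$. It depends only on $(z_\pm,p_\pm)$. Since $H_+$ and $H_-$ share only the variables $(z_0,p_0)$,
$$\chi=p_0\cdot[M_+^0,M_-^0]z_0+O(|z_0|^2).$$
The remainder is smooth and $\vec H_\pm$ is tangent to $\{z_0=0\}$. So the derivative of the remainder along $\vec H_\pm$ is again $O(|z_0|^2)$. Hence
$$\vec H_+\chi=p_0\cdot\big([[M_+^0,M_-^0],M_+^0]+[\vec H_+M_+^0,M_-^0]\big)z_0+O(|z_0|^2).$$

At $\bar\zeta$ we have $p_0=\xi$, $z_0=\eta\xi$ and $M_\pm^0=\tau\Pi_\pm$, where $\Pi_\pm=\beta_\pm\beta_\pm^\top$. Whenever $z_+$ and $p_+$ are multiples of $\beta_+$, uniqueness of the maximizer and symmetry about $\beta_+$ show that $M_+^0$ is a multiple of $\Pi_+$. By (5.8), $\vec H_+M_+^0$ at $\bar\zeta$ is then a multiple of $\Pi_+$ up to $O(\eta)$. It contributes only $O(\eta^2)$, because $[\Pi_+,\Pi_-]$ is antisymmetric.

For the other term,
$$\xi\cdot[[\Pi_+,\Pi_-],\Pi_+]\xi=\xi\cdot(2\Pi_+\Pi_-\Pi_+-\Pi_+\Pi_--\Pi_-\Pi_+)\xi=2\cdot\tfrac49\big(\tfrac19+\tfrac13\big)=\tfrac{32}{81}.$$
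The same computation for $\vec H_-$ gives the opposite sign. Thus
$$\vec H_\pm\chi(\bar\zeta)=\pm\tfrac{32}{81}\tau^3\eta+O(\eta^2).$$
For small $\eta$ and then small $T$, it follows that
$$\varsigma\,\ddot\varphi\ge c_0>0\quad\text{a.e.},\tag{5.9}$$
with $c_0$ independent of $T$.

Along the curve $\varphi\in W^{2,\infty}(0,T)$, so $\ddot\varphi=0$ a.e. on $\{\varphi=0\}$. By (5.9) this set is null. Hence $\varsigma=\operatorname{sign}\varphi$ a.e., and $|\varphi|$ is strictly convex on each component of $\{\varphi\ne0\}$. No component can have zeros at both ends. So $\varphi$ has at most one zero in $[0,T]$.

*Step 4: the terminal condition fails.* Consider the reflection in $(e'')^\perp$ combined with the exchange of the indices $+$ and $-$. This symplectic map fixes $\bar\zeta$ and exchanges $H_+$ with $H_-$. So $\varphi$ and $\chi$ are odd under it, and both vanish at $\bar\zeta$.

Let $T_\pm$ be the measure of $\{\varsigma=\pm\}$, and put $F_\pm=\partial_pH_\pm(\bar\zeta)$. By (5.7),
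$$\zeta(T)=\bar\zeta+\sum_\pm T_\pm(F_\pm,-2F_\pm)+O(T^2).$$
Oddness gives constants $\kappa_1,\kappa_2$, independent of $T$, with
$$\varphi(\zeta(T))=\kappa_1(T_+-T_-)+O(T^2),\qquad\chi(\zeta(T))=\kappa_2(T_+-T_-)+O(T^2).\tag{5.10}$$
Here $\kappa_1=D\varphi(\bar\zeta)(F_+,-2F_+)$. At $\eta=0$, (5.8) gives $\partial_{z_+}H_+=\partial_{p_+}H_+=\tau\beta_+$, so $\kappa_1=-\tau^2$. Hence $\kappa_1<0$ for small $\eta$.

If $\varphi$ has no zero, then $\varsigma$ is constant. By (5.10), $\varsigma\varphi(\zeta(T))=\kappa_1T+O(T^2)<0$, a contradiction.

Suppose instead that $\varphi$ vanishes at $t_*$. Since $\dot\varphi=\chi=O(T)$, we have $\varphi(\zeta(T))=O(T^2)$. By (5.10), $T_+-T_-=O(T^2)$, and therefore $\chi(\zeta(T))=O(T^2)$. In particular, the sign switches at $t_*=T/2+O(T^2)$.

With $\varsigma$ the sign on $(t_*,T)$, we have $\varsigma\dot\varphi(t_*)\ge0$. Then (5.9) gives
$$|\chi(\zeta(T))|\ge c_0(T-t_*)\ge c_0T/3.$$
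For small $T$ this contradicts $\chi(\zeta(T))=O(T^2)$. So no minimizer exists. ∎

### 5.4 The critical width

*Proof of Corollary 1.7.* The upper bound is Theorem 1.5(b). Theorem 1.6(i) gives $k_*\ge msn$ for every triple $(m,s,n)$ allowed there.

Take $s=1$, $m=\lfloor N/8\rfloor$ and $n=\min\{d-4,m\}$. Then $m\ge3$ and $4m+2+3n\le N$. Also $m\ge\frac3{32}N$ and $n\ge\frac3{32}\min\{N,d\}$, which proves the lower bound.

For the limit, take $s=\lfloor\sqrt d\rfloor$, $n=d-s-3$ and $m=\lfloor(N-3d)/(s+3)\rfloor$. This triple is allowed when $d$ and $N/d$ are large, and
$$msn=Nd\,\big(1-O(d^{-1/2}+d/N)\big).\qquad∎$$

## 6. Conclusion

The linearity assumption of [12] can be removed for homogeneous two-layer networks of sufficient width. For ReLU networks in dimension $d\ge5$, the width that guarantees a minimizer on $N$ inputs has order $N\min\{N,d\}$, with or without kinetic regularization.

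Our counterexamples use special data, and we have not determined the width needed for generic data. The exact value of $k_*$, its behaviour in the lowest dimensions, and an analogue of Theorem 1.6(ii) for $\lambda>0$ are also left open.

For deeper blocks, homogeneous of degree $L>2$ in $\theta$, the case $\lambda=0$ is degenerate. Replace $\theta_t$ by $r^{1/L}\theta_{rt}$ with $r>1$, extended by zero. This preserves $\mu_T$ and multiplies the penalty by $r^{2/L-1}<1$, so no nonzero parameter is a minimizer. We have not treated such blocks for $\lambda>0$.

## References

1. L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.
2. B. Bonnet, C. Cipriani, M. Fornasier, H. Huang, A measure theoretical approach to the mean-field maximum principle for training NeurODEs, *Nonlinear Anal.* 227 (2023).
3. R. L. Bryant, L. Hsu, Rigidity of integral curves of rank 2 distributions, *Invent. Math.* 114 (1993).
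4. J. Cheng, Q. Li, T. Lin, Z. Shen, Deep learning and the rate of approximation by flows, arXiv:2603.15363.
5. F. Clarke, *Functional Analysis, Calculus of Variations and Optimal Control*, Springer, 2013.
6. S. Daudin, F. Delarue, Genericity of Polyak–Łojasiewicz inequalities for entropic mean-field neural ODEs, arXiv:2507.08486.
7. E. Dogariu, J. Bruna, Barron optimal transport I: Generative modeling, arXiv:2610.10875.
8. I. Ekeland, Discontinuités de champs hamiltoniens et existence de solutions optimales en calcul des variations, *Publ. Math. IHÉS* 47 (1977), 5–32.
9. C. Esteve, B. Geshkovski, D. Pighin, E. Zuazua, Large-time asymptotics in deep learning, arXiv:2008.02491.
10. A. F. Filippov, On certain questions in the theory of optimal control, *SIAM J. Control* 1 (1962).
11. N. Isobe, A convergence result of a continuous model of deep learning via a Łojasiewicz–Simon inequality, arXiv:2311.15365.
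12. N. Isobe, M. Okumura, Variational formulations of ODE-Net as a mean-field optimal control problem and existence results, *J. Mach. Learn.* 3 (2024), 413–444.
13. A. Jacot, E. Golikov, C. Hongler, F. Gabriel, Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity, arXiv:2205.15809.
14. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
15. I. Kupka, Geometric theory of extremals in optimal control problems. I. The fold and Maxwell case, *Trans. Amer. Math. Soc.* 299 (1987).
16. N. Pogodaev, Optimal control of continuity equations, *NoDEA* 23 (2016).
17. A. Sahiner, T. Ergen, J. Pauly, M. Pilanci, Vector-output ReLU neural network problems are copositive programs: Convex analysis of two layer networks and polynomial-time algorithms, arXiv:2012.13329.
18. J. Shenouda, R. Parhi, K. Lee, R. D. Nowak, Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression, *J. Mach. Learn. Res.* 25 (2024).
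19. M. Thorpe, Y. van Gennip, Deep limits of residual neural networks, *Res. Math. Sci.* 10 (2023).
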